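# Counting the Feedback Controllable Dimensions of Linear Population Dynamics with Pseudospectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Large neural populations are often regulated through a small number of feedback channels. Feedback Controllability Components Analysis (FCCA) searches for the best such channels, and simulations indicate that non-normality shapes its solutions. However, its optimal value has not been characterized, and its nonconvex objective has been optimized without guarantees. We settle both questions up to constant factors for every stable, noise-driven linear system with nonsingular covariance, in continuous time and with unrestricted readout gain. Let $A$ be the dynamics matrix in whitened coordinates, and let $n(z)$ count the singular values of $A-zI$ that are at most $|\mathrm{Re}\,z|/2$. We prove that two quantities equal, up to absolute constants, the integral of $\min(d,n(z))$ against hyperbolic area on the left half-plane. One is the largest reduction of the FCCA objective by $d$ readouts. The other is the largest amount of whitened variance that rank-$d$ feedback can remove. The latter is also within a factor of two of the largest dimensionality of whitened activity that $d$ feedforward inputs can evoke. We deduce that non-normality loses at most a constant factor relative to a normal, isotropically driven network with the same eigenvalues. We also show that FCCA can outperform PCA by a factor proportional to network size even in normal networks obeying Dale's Law. Finally, a convex program with Gaussian rounding attains a constant fraction of the optimal FCCA reduction in expectation.

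## 1 Introduction

Feedback control is a leading account of how the brain produces behavior (Todorov and Jordan, 2002). The loops involved can be much narrower than the populations they act on. For example, a few thalamic units coupled to a large cortical network implement a low-rank change of its connectivity (Logiaco et al., 2021). How many dimensions of population activity can $d$ feedback channels regulate, and which property of the dynamics sets this number?

Kumar, Frank and Bouchard (2024) introduced FCCA to locate the subspaces of neural activity most amenable to feedback. The method minimizes the trace of a product of causal and acausal filtering errors over $d$-dimensional readouts. They identified PCA as its feedforward counterpart. They also proposed that non-normality, which is typical of excitatory–inhibitory circuits (Murphy and Miller, 2009), separates the two methods. Their theorem covers symmetric dynamics with isotropic noise, for which the PCA subspace is a critical point of a variant of the objective. The non-normal case was studied by simulation.

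Related theories leave the question open. Non-normality can increase memory for an input (Ganguli et al., 2008). Optimal Kalman sensors are characterized for generic systems at small signal-to-noise ratio (Belabbas, 2016). The singular values of Gramians can be bounded through eigenvalues, numerical ranges, pseudospectra or dilations (Penzl, 2000; Sabino, 2006; Beckermann and Townsend, 2017; Clouâtre et al., 2023). These are upper bounds, and Baker et al. (2015) showed that the classical ones can misjudge the effect of non-normality even qualitatively. We know of no earlier estimate of the FCCA optimum, or of the largest effective rank of a Gramian, that is two-sided for general non-normal dynamics.

Here, we give such an estimate. We consider stable linear systems with nonsingular stationary covariance, measure variance in whitened coordinates, and leave the readout gain free. Our main result (Theorem 2) identifies both the optimal FCCA reduction and the variance removable by rank-$d$ feedback with a pseudospectral area, up to absolute constants. The constants do not depend on network size, the number of channels, the range of timescales or the degree of non-normality.

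The proof rests on a duality between feedback control and the dimensionality of feedforward-driven activity (Theorem 1). We then use the area formula to separate the contributions of eigenvalues and of non-normality (Theorem 3). Finally, the duality yields a constant-factor approximation algorithm for the FCCA reduction (Theorem 4).

## 2 Feedback controllable dimensions of linear dynamical systems

We first define the two quantities to be estimated, and then express one of them through feedforward controllability. Consider

$$dx=Ax\,dt+B\,dw,\qquad y=Cx,$$

where $x\in\mathbb R^N$, $w$ is a standard Wiener process, and $C\in\mathbb R^{d\times N}$. The matrix $A$ is *stable*: all its eigenvalues have negative real part. For an input matrix $L$, the controllability Gramian is

$$K_L=\int_0^\infty e^{At}LL^*e^{A^*t}\,dt,\qquad AK_L+K_LA^*=-LL^*. \tag{1}$$

We assume throughout that the stationary covariance $\Pi=K_B$ is positive definite. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and list eigenvalues $\lambda_i$ of Hermitian matrices in decreasing order.

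### 2.1 The FCCA Gain and the Variance Removed by Feedback

FCCA minimizes $\mathrm{Tr}(Q\tilde P)$, where $Q=Q(C)$ and $\tilde P=\tilde P(C)$ solve eqs. 5 and 9 of Kumar et al. (2024):

$$AQ+QA^*+BB^*-QC^*CQ=0, \tag{2}$$

$$A^*\tilde P+\tilde PA+\Pi^{-1}BB^*\Pi^{-1}-\tilde P\,\Pi C^*C\Pi\,\tilde P=0. \tag{3}$$

We use one standard fact about these equations (Lancaster and Rodman, 1995). For stable $A$ and any real or complex $B,C$, eq. 2 has exactly one positive semidefinite solution, and $A-QC^*C$ is stable. Subtracting eq. 2 from the equation for $\Pi$ gives the innovations identity

$$\Pi-Q(C)=K_{QC^*},\qquad\text{so that}\quad 0\preceq Q\preceq\Pi. \tag{4}$$

The objective equals $N$ at $C=0$. We call its reduction the *FCCA gain*:

$$\Gamma(C)=N-\mathrm{Tr}(Q\tilde P),\qquad \Gamma_d=\sup_{C\in\mathbb R^{d\times N}}\Gamma(C).$$

We do not constrain the norm of $C$, because the data-driven form of FCCA has no observation noise and depends only on the row space of $C$.

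Our second quantity measures regulation directly. A static feedback loop with $d$ channels replaces $A$ by $A+\Delta$, where $\Delta$ is real and has rank at most $d$. Let $\Pi_\Delta$ be the resulting stationary covariance. The *feedback controllable dimension* is

$$k_d=\sup\{N-\mathrm{Tr}(\Pi^{-1}\Pi_\Delta):\ \mathrm{rank}\,\Delta\le d,\ A+\Delta\text{ stable}\}.$$

Each whitened direction has unit variance in open loop, so $k_d$ counts the dimensions' worth of variance that feedback can remove.

Both $\Gamma_d$ and $k_d$ are invariant under changes of state coordinates. **From now on we use the whitened coordinates** $x\mapsto\Pi^{-1/2}x$, in which

$$\Pi=I,\qquad A+A^*=-BB^*. \tag{5}$$

Eq. 3 then becomes eq. 2 for the time-reversed dynamics $A^\top$. We have $\Gamma(C)=\mathrm{Tr}(I-Q)+\mathrm{Tr}\,Q(I-\tilde P)$, and the same identity holds with $Q$ and $\tilde P$ exchanged. Hence

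$$\max\{\mathrm{Tr}(I-Q),\mathrm{Tr}(I-\tilde P)\}\le\Gamma(C)\le\mathrm{Tr}(I-Q)+\mathrm{Tr}(I-\tilde P). \tag{6}$$

### 2.2 Feedforward Dimensionality Measures Feedback Controllability

White noise injected along the columns of $L$ evokes activity with covariance $K_L$. A standard measure of its dimensionality is the participation ratio $\mathrm{PR}(K)=(\mathrm{Tr}K)^2/\mathrm{Tr}K^2$ (Gao et al., 2017).

**Theorem 1.** *For a stable system in whitened coordinates, with $L$ ranging over nonzero real $N\times d$ matrices,*

$$k_d=\sup_C\mathrm{Tr}(I-Q(C))=\sup_L\frac{\mathrm{Tr}K_L}{\|K_L\|},\qquad \frac12\sup_L\mathrm{PR}(K_L)\le k_d\le\sup_L\mathrm{PR}(K_L).$$

The following lemma turns input directions into a readout. It is a state-space relative of the theorem of Adamyan, Arov and Krein (1971). Its proof, in Appendix A.1, compares two Riccati solutions in the manner of Willems (1971).

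**Lemma 1.** *Let $A$ be a stable real or complex matrix, let $\Pi=K_B$ (not necessarily $I$), and let $L$ have $d$ columns. Suppose $\Pi-K_L$ is invertible and has $r$ negative eigenvalues. Then $C=L^*(\Pi-K_L)^{-1}$ satisfies*

$$\mathrm{Tr}(\Pi-Q(C))\ge\sum_{i>r}\lambda_i(K_L).$$

*Proof of Theorem 1.* For any $N\times d$ matrix $H$, eq. 2 can be written

$$(A-HC)Q+Q(A-HC)^\top+BB^\top+HH^\top=(H-QC^\top)(H-QC^\top)^\top.$$

Taking $H=QC^\top$ and $\Delta=-HC$ gives a stable closed loop with $\Pi_\Delta\preceq Q(C)$. Conversely, factor an admissible $\Delta$ as $-H_0C_0$ and take $H=H_0/\gamma$, $C=\gamma C_0$. The identity gives $Q(\gamma C_0)\preceq\Pi_\Delta+O(\gamma^{-2})$. Letting $\gamma\to\infty$ proves the first equality.

By eq. 4, every $I-Q(C)$ is a Gramian $K_L\preceq I$. If it is nonzero, then $\mathrm{Tr}K_L\le\mathrm{Tr}K_L/\|K_L\|\le\mathrm{PR}(K_L)$. This gives both upper bounds on $k_d$.

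For the lower bounds, fix $L$ and let $m(t)$ be the sum of the eigenvalues of $K_L$ below $t$. If $t>0$ is not an eigenvalue, Lemma 1 applied to $L/\sqrt t$ gives

$$C_t=\sqrt t\,L^\top(tI-K_L)^{-1},\qquad \mathrm{Tr}(I-Q(C_t))\ge m(t)/t. \tag{7}$$

Letting $t\downarrow\|K_L\|$ proves the second equality. Now put $h=\sup_t m(t)/t$ and $T=\mathrm{Tr}K_L$. Then

$$\mathrm{Tr}K_L^2=\int_0^\infty(T-m(t))\,dt\ge\int_0^{T/h}(T-ht)\,dt=\frac{T^2}{2h}.$$

Therefore

$$\sup_t\mathrm{Tr}(I-Q(C_t))\ge h\ge\tfrac12\mathrm{PR}(K_L), \tag{8}$$

which completes the proof. $\square$

## 3 Pseudospectral area determines feedback controllability

Write points of the open left half-plane as $z=-a+i\omega$ with $a>0$. The hyperbolic area element is $d\mu=da\,d\omega/a^2$. For the whitened matrix $A$, define

$$n(z)=\#\{\text{singular values of }A-zI\text{ that are at most }a/2\},$$

$$\Psi_d=\int\min(d,n(z))\,d\mu(z).$$

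The set $\{n\ge1\}$ is a pseudospectrum (Trefethen and Embree, 2005) whose tolerance is proportional to the decay rate. The function $n$ records its multiplicity.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for every $N$ and $d\ge1$, every stable $A\in\mathbb R^{N\times N}$, and every real $B$ with $\Pi\succ0$,*

$$c_1\Psi_d\le k_d\le\Gamma_d\le c_2\Psi_d,$$

*where $\Psi_d$ is computed in whitened coordinates.*

The proof is in Appendix A.2. Intuitively, a point $z$ labels the waveform $e^{zt}$, and $n(z)$ counts the independent activity patterns that follow this waveform for about one lifetime. One channel can carry one pattern per waveform. It can also carry several waveforms at once, provided they are distinguishable. The normalized waveforms $\sqrt{2a_z}\,e^{zt}$ and $\sqrt{2a_w}\,e^{wt}$ have squared overlap

$$\kappa(z,w)=\frac{4a_za_w}{|z+\bar w|^2},\qquad a_z=-\mathrm{Re}\,z. \tag{9}$$

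This overlap depends only on hyperbolic distance, so hyperbolic area counts distinguishable waveforms. Theorem 2 shows that this count stays correct when the patterns are far from eigenvectors.

We note three consequences.

- **The total pseudospectral mass is always of order $N$.** Taking $L=(BB^\top)^{1/2}$ in Theorem 1 gives $k_N=N$, so $\int n\,d\mu$ is comparable to $N$. A network is feedback controllable through few channels when this mass is spread thinly.
- **Time reversal changes $k_d$ by at most an absolute factor.** The matrices $A$ and $A^\top$ have the same function $n$.
- **Lyapunov solutions obey a two-sided bound.** For every stable $A$ with $A+A^\top\preceq0$, the largest effective rank $\mathrm{Tr}K_L/\|K_L\|$ over inputs $L$ with $d$ columns is comparable to $\Psi_d$.

## 4 Non-normality costs at most a constant factor and can gain a factor of $N$

We next ask how much feedback controllability is fixed by the eigenvalues alone. Partition the left half-plane into the squares

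$$S=\{2^j\le a<2^{j+1},\ \ l2^j\le\omega<(l+1)2^j\},\qquad j,l\in\mathbb Z.$$

Let $m_S$ be the number of eigenvalues of $A$ in $S$, counted with algebraic multiplicity, and put $M_d=\sum_S\min(d,m_S)$.

**Theorem 3.** *There are absolute constants $c_3,c_4>0$ such that every system in Theorem 2 satisfies $k_d\ge c_3M_d$. If the whitened matrix $A$ is normal, then also $\Gamma_d\le c_4M_d$.*

The proof is in Appendix A.3. A normal matrix driven by $B=I$ commutes with its covariance $\Pi=-(A+A^\top)^{-1}$, so whitening leaves it unchanged. Up to an absolute factor, such a network is therefore the *least* feedback controllable one with its eigenvalues. We give three illustrations, specifying each system before whitening.

**Non-normality can gain a factor of $N$.** Take $B=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$. For $A=-I$, Theorem 1 gives $k_1=1$. Now add unit excitatory connections from each neuron to the next. The eigenvalues do not change. However, $K_{e_1}\preceq\Pi$ and $\Pi\to K_{e_1}\succ0$ as $\epsilon\to0$. Hence $k_1\ge\mathrm{Tr}(\Pi^{-1}K_{e_1})\to N$.

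**FCCA and PCA can diverge without non-normality.** Let $A$ be normal, $B=I$, and $\lambda_d(\Pi)>\lambda_{d+1}(\Pi)$. The PCA subspace and its orthogonal complement then evolve independently. For a readout whose rows span the PCA subspace, both whitened Riccati solutions equal $I$ on the complement. Its FCCA gain is therefore at most $d$. Now let $A$ have diagonal blocks

$$\begin{pmatrix}-a_j&-4j\\ 4j&-a_j\end{pmatrix},\qquad j=1,\dots,N/2,$$

with distinct leak rates $a_j\in[1,2)$. This matrix is normal, and each block couples one excitatory to one inhibitory neuron, in accordance with Dale's Law. Its eigenvalues occupy $N$ different squares. Thus $\Gamma_2\ge c_3N$, while two principal components gain at most $2$.

**Spectra that fill a disc give a power law near instability.** Suppose a sequence of systems as in Theorem 2 has $N\to\infty$ and eigenvalue distributions converging to a measure whose support is the disc $|z+1|\le g$, with $\frac12\le g<1$. The circular law gives limits of this form. The chord at $a=2(1-g)$ has length at least $\sqrt{2(1-g)}$, so the open disc meets at least $(2(1-g))^{-1/2}$ squares. Each of them eventually contains $d$ eigenvalues. For fixed $d$,

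$$\liminf_{N\to\infty}k_d\ge\frac{c_3\,d}{\sqrt{2(1-g)}}.$$

In contrast, a symmetric network with $B=I$ and spectrum in $[-1-g,-1+g]$ has $k_d=O\big(d\log\frac2{1-g}\big)$.

## 5 A convex program maximizes the FCCA gain up to a constant factor

Theorem 1 also gives a way to find good readouts. For a real symmetric matrix $X$, define

$$\mathcal L(X)=\int_0^\infty e^{At}Xe^{A^\top t}dt,\qquad q(X)=\int_0^\infty\!\!\int_0^\infty\big[\mathrm{Tr}(e^{At}Xe^{A^\top u})\big]^2dt\,du.$$

The map $\mathcal L$ is linear and invertible. The function $q$ is a convex quadratic form, equal to $\mathrm{Tr}[\mathcal R(X\otimes X)\mathcal R^\top]$ with $\mathcal R=(A\otimes I+I\otimes A)^{-1}$. Consider the problem

$$\text{maximize }\ \mathrm{Tr}\,\mathcal L(X)\quad\text{subject to}\quad X\succeq0,\quad\|\mathcal L(X)\|_F\le1,\quad q(X)\le d. \tag{10}$$

It can be written as a semidefinite program of size polynomial in $N$. Let $V(A)$ be the square of its optimal value. Given an optimizer $X$, draw $L\in\mathbb R^{N\times d}$ with independent $\mathcal N(0,X/d)$ columns, and form the readouts $C_t$ of eq. 7.

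**Theorem 4.** *For every stable system in whitened coordinates,*

$$k_d\le V(A)\le(4+2/d)\,k_d.$$

*Moreover, $\Gamma_d\le V(A)+V(A^\top)$. If the rounding is performed for whichever of $A$ and $A^\top$ has the larger value of $V$, then*

$$\mathbb E\,\sup_t\Gamma(C_t)\ge\frac{\Gamma_d}{8+4/d}.$$

The proof is in Appendix A.4. The bound $m(t)/t$ in eq. 7 decreases between eigenvalues of $K_L$. With arbitrarily small loss, it is therefore enough to try one value of $t$ just above each eigenvalue. The number $V(A)+V(A^\top)$ also bounds how far any locally optimized readout is from the global optimum.

Gaussian rank reduction is a standard tool (So et al., 2008). Trélat and Zuazua (2026) study the lifting $X=LL^\top$ for the smallest eigenvalue of a Gramian. In eq. 10, it is the constraint on $q$ that keeps the relaxation gap independent of $N$. Theorem 4 concerns the *reduction* in error over all readouts, so it is consistent with the inapproximability of the error itself in discrete sensor selection (Ye et al., 2018).

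## 6 Discussion

We showed that the FCCA gain measures, up to absolute constants, the number of dimensions that low-rank feedback can regulate, and that a pseudospectral area determines both. This makes precise the proposal of Kumar et al. (2024) that non-normality shapes feedback controllability. It also amends that proposal. The relevant resource is a diversity of distinguishable waveforms, which either non-normality or a spread of eigenvalues can supply. Theorem 1 further suggests an open-loop assay: the whitened dimensionality of activity evoked by $d$ white-noise inputs certifies that rank-$d$ feedback can regulate at least half as many dimensions.

Several limits remain. We analyzed the continuous-time, infinite-horizon objective $\mathrm{Tr}(Q\tilde P)$, and our results concern its values rather than angles between subspaces. We did not treat finite data, limits on gain or control effort, or variance weighted by a matrix other than $\Pi^{-1}$. The constants in Theorem 2 are not optimized, and our proof gives $c_1$ of order $10^{-7}$. For numerical estimates, Theorem 4 is the more useful result.

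## A Appendix

We write $f\lesssim g$ when $f$ is at most an absolute constant times $g$, and $f\asymp g$ when this holds in both directions. Scalars added to matrices stand for multiples of the identity.

### A.1 Proof of Lemma 1

Put $\Sigma=\Pi-K_L$. Since $\Sigma C^*=L$ and $A\Sigma+\Sigma A^*=LL^*-BB^*$, the matrix $\Sigma$ is a Hermitian solution of eq. 2. Let $Z=Q-\Sigma$ and $F=A^*-C^*C\Sigma$. Subtracting the two Riccati equations gives

$$ZF=-(A-QC^*C)Z.$$

The matrix $-(A-QC^*C)$ has its spectrum in the open right half-plane. Thus $Z$ annihilates every generalized eigenvector of $F$ whose eigenvalue has nonpositive real part. It follows that $\mathrm{rank}\,Z\le\dim\mathcal U$, where $\mathcal U$ is the spectral subspace of $F$ for the open right half-plane.

Next,

$$F^*\Sigma+\Sigma F=-BB^*-LL^*\preceq0.$$

For $v\in\mathcal U$, the function $(e^{Ft}v)^*\Sigma(e^{Ft}v)$ is therefore nonincreasing, and it tends to $0$ as $t\to-\infty$. So $v^*\Sigma v\le0$ on $\mathcal U$. Since $\Sigma$ has $N-r$ positive eigenvalues, $\dim\mathcal U\le r$.

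Finally, $\Pi-Q=K_L-Z$ is positive semidefinite and differs from $K_L$ by a Hermitian matrix of rank at most $r$. Weyl's inequality gives $\lambda_i(\Pi-Q)\ge\lambda_{i+r}(K_L)$ for $i\le N-r$. Summing proves the lemma. $\square$

### A.2 Proof of Theorem 2

We work with a stable *complex* matrix $A$ satisfying eq. 5, and set

$$k_d^{\mathbb C}=\sup\{\mathrm{Tr}K_L:\ L\in\mathbb C^{N\times d},\ K_L\preceq I\}.$$

We will show that $k_d^{\mathbb C}\asymp\Psi_d$. For the upper bound, we extend the resolvent smoothly across the pseudospectrum by low-rank corrections and apply the Cauchy–Green formula, as in Dyn'kin (1975). For the lower bound, we sample the pseudospectrum on a sparse lattice, a device from trace-ideal estimates (Luecking, 1987). We then build an auxiliary bank of oscillators that $d$ readouts can track, and transfer its Kalman filter to the original network. The transfer is a filtering form of commutant lifting (Sarason, 1967).

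The set $\{n\ge1\}$ is compact in the open left half-plane. Indeed, it is relatively closed, and its points satisfy $|z|\le2\|A\|$ and $a\ge\frac23\min_\omega\sigma_{\min}(A-i\omega)>0$.

#### Upper Bound

**Lemma 2.** $k_d^{\mathbb C}\lesssim\Psi_d$.

*Proof.* Fix $L$ with $K_L\preceq I$. By eqs. 5 and 1, every vector $v$ satisfies

$$\int_0^\infty\|B^*e^{At}v\|^2dt=\|v\|^2,\qquad\int_0^\infty\|L^*e^{A^*t}v\|^2dt\le\|v\|^2.$$

Apply the first identity to the columns of $e^{Au}L$ and integrate over $u>0$. This gives

$$\mathrm{Tr}K_L=\int_0^\infty t\,\|B^*e^{At}L\|_F^2\,dt. \tag{11}$$

Also $(A+\bar z)^{-1}=-\int_0^\infty e^{\bar zt}e^{At}dt$, so Cauchy–Schwarz gives

$$\|B^*(A+\bar z)^{-1}\|\le(2a)^{-1/2},\qquad\|(A+\bar z)^{-1}L\|\le(2a)^{-1/2}. \tag{12}$$

*Step 1: extending the resolvent.* Choose a Whitney cover of the half-plane by discs $D_j=\{|z-w_j|<a_j/16\}$, where $a_j=-\mathrm{Re}\,w_j$. The discs have bounded overlap, and there is a smooth partition of unity $\chi_j$ subordinate to them with $|\nabla\chi_j|\lesssim1/a_j$.

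In a singular value decomposition of $w_j-A$, raise every singular value below $a_j/4$ to $a_j/4$. Call the resulting matrix $w_j-A+E_j$, so that $\|E_j\|\le a_j/4$. The function

$$R_j(z)=(z-A+E_j)^{-1}$$

is holomorphic on $D_j$, with $\|R_j\|\le16/(3a_j)$. For $z\in D_j$, each singular value of $w_j-A$ below $a_j/4$ yields a singular value of $z-A$ below $5a_j/16\le a/2$. Thus

$$\mathrm{rank}\,E_j\le n(z)\qquad(z\in D_j). \tag{13}$$

Since $A+\bar z=E_j-2a-R_j^{-1}$, both $(A+\bar z)R_j$ and $R_j(A+\bar z)$ have norm $\lesssim1$ on $D_j$. By eq. 12,

$$\|B^*R_j\|\lesssim a^{-1/2},\qquad\|R_jL\|\lesssim a^{-1/2}\qquad(z\in D_j). \tag{14}$$

Define the smooth function $R=\sum_j\chi_jR_j$. By eq. 13, it equals $(z-A)^{-1}$ wherever $n(z)=0$.

*Step 2: its derivative has low rank.* Let $\bar\partial=\partial/\partial\bar z$ and $h(z)=B^*\,\bar\partial R(z)\,L$. For $z\in D_k$, the identity $\sum_j\bar\partial\chi_j=0$ gives

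$$h(z)=\sum_j(\bar\partial\chi_j)\,B^*(R_j-R_k)L=\sum_j(\bar\partial\chi_j)\,B^*R_j(E_k-E_j)R_kL.$$

Boundedly many terms are nonzero. Each has operator norm $\lesssim1/a$ by eq. 14, and rank at most $\min(d,2n(z))$ by eq. 13. Hence

$$\|h(z)\|_F^2\lesssim\frac{\min(d,n(z))}{a^2}. \tag{15}$$

*Step 3: integration.* Represent $e^{At}$ by a resolvent integral over a contour in the left half-plane that encloses $\{n\ge1\}$. On this contour the resolvent equals $R$, so Stokes' theorem gives

$$B^*e^{At}L=\frac1\pi\iint e^{zt}h(z)\,da\,d\omega=\frac1\pi\int_0^\infty e^{-at}\,\hat h(a,t)\,da,$$

where $\hat h(a,t)=\int e^{i\omega t}h(-a+i\omega)\,d\omega$. Cauchy–Schwarz in $a$ gives

$$t\,\|B^*e^{At}L\|_F^2\le\frac1{2\pi^2}\int_0^\infty\|\hat h(a,t)\|_F^2\,da.$$

Integrate over $t>0$, and use eq. 11, Plancherel's theorem and eq. 15:

$$\mathrm{Tr}K_L\le\frac1\pi\iint\|h\|_F^2\,da\,d\omega\lesssim\Psi_d.\qquad\square$$

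#### Lower Bound

Fix $\rho=2000$ and $\varepsilon=1/200$. Write $\nu_z=\min(d,n(z))$, and recall $\kappa$ from eq. 9.

**Lemma 3.** *There is a finite set $\mathcal Z\subset\{n\ge1\}$ such that $M=\sum_{z\in\mathcal Z}\nu_z$ satisfies*

$$M\ge\frac{\Psi_d}{2\rho\ln\rho},\qquad\sum_{z,w\in\mathcal Z,\ z\ne w}\kappa(z,w)\sqrt{\nu_z\nu_w}\le\varepsilon M.$$

*Proof.* For $\alpha,\beta\in[0,1)$, consider the lattice of points with

$$a=\rho^{2(k+\alpha)},\qquad\omega=\rho a(l+\beta),\qquad k,l\in\mathbb Z.$$

The sum of $\nu_z$ over this lattice has average $\Psi_d/(2\rho\ln\rho)$ over $(\alpha,\beta)$. Choose a lattice attaining at least the average, and let $\mathcal Z$ be its intersection with $\{n\ge1\}$.

Fix a lattice point $z$ at level $a$, and consider another level $a'=ta$, where $t=\rho^{2j}$ and $j\ne0$. The sum of a nonnegative unimodal function over a grid is at most its maximum plus its integral divided by the spacing. Therefore

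$$\sum_{w\text{ at level }a'}\kappa(z,w)\le\frac{4t}{(1+t)^2}+\frac{4\pi}{\rho(1+t)}\le\frac{4+4\pi/\rho}{1+t}.$$

The other points at level $a$ contribute $\sum_{l\ne0}4/(4+\rho^2l^2)\le4\pi^2/(3\rho^2)$. Since $\sqrt t/(1+t)\le\rho^{-|j|}$,

$$\sum_{w\ne z}\kappa(z,w)\sqrt{a_w/a_z}\le\frac{2(4+4\pi/\rho)}{\rho-1}+\frac{4\pi^2}{3\rho^2}<\varepsilon.$$

By Schur's test, the off-diagonal part of the symmetric kernel $\kappa$ has norm at most $\varepsilon$ on $\ell^2(\mathcal Z)$. Apply this to the vector $(\sqrt{\nu_z})$. $\square$

**Lemma 4.** $k_d^{\mathbb C}\ge M/82$, *with $M$ as in Lemma 3.*

*Proof.* *Step 1: noise directions.* Define

$$V_z=(A+\bar z)^{-1}(A-z),\qquad W_z=-\sqrt{2a}\,(A+\bar z)^{-1}B.$$

By eq. 5, $(A+\bar z)(A+\bar z)^*-(A-z)(A-z)^*=2aBB^*$. Hence

$$W_zW_z^*=I-V_zV_z^*. \tag{16}$$

There is an $n(z)$-dimensional subspace on which $\|(A-z)v\|\le a\|v\|/2$. On it, $\|(A+\bar z)v\|\ge3a\|v\|/2$, because $A+\bar z=A-z-2a$. Since $V_z(A+\bar z)=A-z$, the matrix $V_z$ has at least $n(z)$ singular values that are at most $1/3$. By eq. 16,

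$$W_z\text{ has at least }n(z)\text{ singular values that are at least }\sqrt{8/9}. \tag{17}$$

For $z\in\mathcal Z$, let $Y_z$ have as columns $\nu_z$ orthonormal leading right singular vectors of $W_z$. Let $J_z$ consist of the first $\nu_z$ columns of $I_d$.

*Step 2: an auxiliary system.* Let $A_0=\bigoplus_{z\in\mathcal Z}zI_{\nu_z}$, a matrix of size $M$. Let $B_0$ and $L_0$ have block rows $\sqrt{2a_z}\,Y_z^*$ and $\sqrt{2a_z}\,J_z^*$. Denote the Gramians of $(A_0,B_0)$ and $(A_0,L_0)$ by $\Pi_0$ and $K_0$. Their $(z,w)$ blocks are

$$-\frac{2\sqrt{a_za_w}}{z+\bar w}\,Y_z^*Y_w\qquad\text{and}\qquad-\frac{2\sqrt{a_za_w}}{z+\bar w}\,J_z^*J_w.$$

The diagonal blocks are identities. Both $Y_z^*Y_w$ and $J_z^*J_w$ are contractions, so their squared Frobenius norms are at most $\min(\nu_z,\nu_w)\le\sqrt{\nu_z\nu_w}$. Lemma 3 gives

$$\|\Pi_0-I\|_F^2\le\varepsilon M,\qquad\|K_0-I\|_F^2\le\varepsilon M. \tag{18}$$

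The points $z$ are distinct and each block of $B_0$ has independent rows. So $(A_0,B_0)$ is controllable and $\Pi_0\succ0$. We can therefore choose $\tau\in[0.49,0.5]$ for which $\Pi_0-\tau K_0$ is invertible.

By eq. 18, this matrix differs from $(1-\tau)I$ by at most $\frac32\sqrt{\varepsilon M}$ in Frobenius norm. It thus has $r\le9\varepsilon M$ negative eigenvalues. The largest $r$ eigenvalues of $K_0$ sum to at most $r+\sqrt{r\varepsilon M}\le12\varepsilon M$. Lemma 1, applied to $(A_0,B_0)$ and $\sqrt\tau L_0$, gives a readout $C_0\in\mathbb C^{d\times M}$ whose Riccati solution $Q_0$ satisfies

$$\mathrm{Tr}(\Pi_0-Q_0)\ge\tau(1-12\varepsilon)M\ge\tfrac49M. \tag{19}$$

*Step 3: transfer to the network.* Drive both systems with the same noise and observe only the auxiliary one:

$$\mathbf A=\begin{pmatrix}A&0\\0&A_0\end{pmatrix},\qquad\mathbf B=\begin{pmatrix}B\\B_0\end{pmatrix},\qquad\mathbf C=\begin{pmatrix}0&C_0\end{pmatrix}.$$

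The Gramian of $(\mathbf A,\mathbf B)$ is

$$\boldsymbol\Pi=\begin{pmatrix}I&U\\U^*&\Pi_0\end{pmatrix},\qquad AU+UA_0^*=-BB_0^*.$$

The block columns of $U$ are $W_zY_z$, so $\|U\|_F^2\ge8M/9$ by eq. 17. Also $U^*U\preceq\Pi_0$, because $\boldsymbol\Pi\succeq0$.

Let $\mathbf Q\succeq0$ solve eq. 2 for the joint system. Its lower right block is a positive semidefinite solution of eq. 2 for $(A_0,B_0,C_0)$, so it equals $Q_0$ by uniqueness. By eq. 4, $\mathbf K=\boldsymbol\Pi-\mathbf Q$ is the Gramian of $(\mathbf A,\mathbf Q\mathbf C^*)$, and $0\preceq\mathbf K\preceq\boldsymbol\Pi$. Its upper left block is therefore a Gramian $K_L\preceq I$, where $L\in\mathbb C^{N\times d}$ consists of the first $N$ rows of $\mathbf Q\mathbf C^*$.

It remains to bound $\mathrm{Tr}K_L$ from below. From $\mathbf K\preceq\boldsymbol\Pi$ and eq. 19,

$$\left\|\mathbf K^{1/2}\begin{pmatrix}-U\\I\end{pmatrix}\right\|_F^2\le\mathrm{Tr}(\Pi_0-U^*U)\le\frac M9,\qquad\left\|\mathbf K^{1/2}\begin{pmatrix}0\\I\end{pmatrix}\right\|_F^2\ge\frac{4M}9.$$

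The triangle inequality gives $\mathrm{Tr}(U^*K_LU)\ge M/9$. On the other hand, $0\preceq K_L\preceq I$ and $U^*U\preceq\Pi_0$ imply

$$\mathrm{Tr}(U^*K_LU)\le\|K_L\|_F\|U^*U\|_F\le\sqrt{\mathrm{Tr}K_L}\;\|\Pi_0\|_F.$$

Since $\Pi_0$ has unit diagonal, eq. 18 gives $\|\Pi_0\|_F^2\le(1+\varepsilon)M$. Hence

$$\mathrm{Tr}K_L\ge\frac{M}{81(1+\varepsilon)}\ge\frac M{82}.\qquad\square$$

#### Completing the Proof

Lemmas 2–4 show that

$$k_d^{\mathbb C}\asymp\Psi_d \tag{20}$$

for every stable complex matrix satisfying eq. 5.

Now let $A$ be real and let $L$ be complex with $K_L\preceq I$. Then

$$K_{\mathrm{Re}L}+K_{\mathrm{Im}L}=\tfrac12(K_L+\overline{K_L})\preceq I,$$

and one of the two summands has at least half the trace of $K_L$. With Theorem 1, this gives $k_d^{\mathbb C}/2\le k_d\le k_d^{\mathbb C}$. Eq. 6 and Theorem 1 give

$$k_d(A)\le\Gamma_d\le k_d(A)+k_d(A^\top). \tag{21}$$

Since $A^\top-z$ and $A-z$ have the same singular values, $\Psi_d(A^\top)=\Psi_d(A)$. Theorem 2 follows. $\square$

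### A.3 Proof of Theorem 3

**Normal Dynamics.** If $A$ is normal, $n(z)$ counts the eigenvalues within distance $a/2$ of $z$. Thus

$$\min(d,n(z))\le\sum_S\min(d,m_S)\,\mathbf 1\{\mathrm{dist}(z,S)\le a/2\}.$$

All the sets $\{\mathrm{dist}(z,S)\le a/2\}$ have the same finite hyperbolic area. So $\Psi_d\lesssim M_d$, and Theorem 2 gives $\Gamma_d\lesssim M_d$.

**General Dynamics.** Select $\min(d,m_S)$ eigenvalues from each square, and call them $\zeta_1,\dots,\zeta_M$, where now $M=M_d$. By Schur triangularization, $A$ has a complex invariant subspace carrying exactly these eigenvalues. Let $A_1$ be the restriction of $A$ to it, written in an orthonormal basis.

The matrix $A_1$ is stable and satisfies $A_1+A_1^*=-B_1B_1^*$ for some $M\times M$ matrix $B_1$. By the min–max principle, its multiplicity function satisfies $n_1\le n$. We estimate the first two moments of $n_1$.

The input matrix $B_1$ has Gramian $I$, so $k_M^{\mathbb C}(A_1)=M$. Eq. 20, applied to $A_1$ with $M$ channels, gives

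$$\int n_1\,d\mu\asymp M. \tag{22}$$

Next, form $V_z$ from $A_1$. Use eqs. 16 and 17, and recall that a squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues:

$$\frac89\,n_1(z)\le M-\|V_z\|_F^2\le\sum_{i=1}^M\left(1-\frac{|\zeta_i-z|^2}{|\zeta_i+\bar z|^2}\right)=\sum_{i=1}^M\kappa(z,\zeta_i).$$

Every square has $\mu(S)=1/2$, and $\kappa(z,\zeta)\lesssim\kappa(z,w)$ whenever $\zeta$ and $w$ lie in the same square. With $f=\sum_S\min(d,m_S)\mathbf 1_S$, it follows that

$$n_1(z)\lesssim\int\kappa(z,w)f(w)\,d\mu(w),\qquad\int f^2d\mu\le dM.$$

Integrating first over the imaginary part of $w$,

$$\int\kappa(z,w)\sqrt{a_w}\,d\mu(w)=4\pi a\int_0^\infty\frac{da'}{\sqrt{a'}\,(a+a')}=4\pi^2\sqrt a.$$

By Schur's test, the kernel $\kappa$ has norm at most $4\pi^2$ on $L^2(\mu)$. Hence $\int n_1^2\,d\mu\lesssim dM$.

Finally, Cauchy–Schwarz and eq. 22 give

$$M^2\lesssim\left(\int n_1\,d\mu\right)^2\le\int\min(d,n_1)\,d\mu\cdot\int\left(n_1+\frac{n_1^2}d\right)d\mu\lesssim\Psi_d\,M.$$

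So $M_d\lesssim\Psi_d$, and Theorem 2 gives $M_d\lesssim k_d$. $\square$

### A.4 Proof of Theorem 4

For every real $N\times d$ matrix $L$,

$$\mathrm{Tr}K_L^2=\int_0^\infty\!\!\int_0^\infty\|L^\top e^{A^\top u}e^{At}L\|_F^2\,dt\,du. \tag{23}$$

A real $d\times d$ matrix $G$ satisfies $(\mathrm{Tr}\,G)^2\le d\|G\|_F^2$. Hence $q(LL^\top)\le d\,\mathrm{Tr}K_L^2$, and $LL^\top/\|K_L\|_F$ is feasible in eq. 10 for $L\neq0$. This shows that $\mathrm{PR}(K_L)\le V(A)$. Theorem 1 then gives $k_d\le V(A)$.

For the rounding, write $L=X^{1/2}\Xi/\sqrt d$, where $\Xi$ has independent standard normal entries. For any real $N\times N$ matrix $G$, Wick's formula gives

$$\mathbb E\|\Xi^\top G\,\Xi\|_F^2=d^2\|G\|_F^2+d\,\mathrm{Tr}(G^2)+d(\mathrm{Tr}\,G)^2\le(d^2+d)\|G\|_F^2+d(\mathrm{Tr}\,G)^2.$$

Take $G=X^{1/2}e^{A^\top u}e^{At}X^{1/2}$. The double integrals of $\|G\|_F^2$ and $(\mathrm{Tr}\,G)^2$ are $\|\mathcal L(X)\|_F^2$ and $q(X)$. Eq. 23 and the constraints in eq. 10 therefore give

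$$\mathbb E\,\mathrm{Tr}K_L^2\le\left(1+\frac1d\right)\|\mathcal L(X)\|_F^2+\frac{q(X)}d\le2+\frac1d.$$

Since $\mathbb E\,\mathrm{Tr}K_L=\mathrm{Tr}\,\mathcal L(X)=\sqrt{V(A)}$, Cauchy–Schwarz gives

$$\mathbb E\,\mathrm{PR}(K_L)\ge\frac{(\mathbb E\,\mathrm{Tr}K_L)^2}{\mathbb E\,\mathrm{Tr}K_L^2}\ge\frac{V(A)}{2+1/d}.$$

By eq. 8,

$$k_d\ge\mathbb E\,\sup_t\mathrm{Tr}(I-Q(C_t))\ge\frac{V(A)}{4+2/d}.$$

The same argument applies to $A^\top$, with $\tilde P$ in place of $Q$. Eq. 21 then gives $\Gamma_d\le V(A)+V(A^\top)$. By eq. 6, rounding the program with the larger value yields

$$\mathbb E\,\sup_t\Gamma(C_t)\ge\frac{\max\{V(A),V(A^\top)\}}{4+2/d}\ge\frac{\Gamma_d}{8+4/d}.\qquad\square$$
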